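# Optimal Complexity of Calm Stochastic Bilevel Optimization With or Without Lower-Level Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard complexity bounds for stochastic bilevel optimization grow like a high power of the lower-level condition number $\kappa$, and they are void when the lower level is merely convex. We determine the complexity, up to logarithms, for smooth problems that have convex lower-level samples, have bounded lower-level solutions, and are *calm*. Calmness means that the error in the upper-level value is at most a constant times the lower-level gradient norm. Let $\alpha\in[0,1]$ be such that a ridge term of weight $\tau$ makes the lower-level solution $\mathcal O(\tau^{-\alpha})$-Lipschitz in the upper-level variable. With these constants fixed and the dimensions unrestricted, reducing the expected squared hypergradient norm to $\epsilon$ takes
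$$\widetilde\Theta\Big(\epsilon^{-3/2}\min\big\{\kappa,\ \epsilon^{-1/(2-2\alpha)}\big\}^{2+2\alpha}\Big)$$
oracle calls. Thus the dependence on $\kappa$ saturates for every $\alpha<1$. For calm problems without strong convexity, the rate is $\epsilon^{-5/2}$ when $\alpha=0$ and $\epsilon^{-9/2}$ when the lower level is jointly convex. The lower bound holds for all randomized algorithms, even with exact sample Hessians and arbitrary reuse of samples. No bound independent of $\kappa$ exists if $\alpha=1$ or if calmness is dropped.

**Index Terms.** Bilevel optimization, stochastic gradient descent (SGD), condition number, convex lower level, oracle complexity.

## I. Introduction

Hyperparameter tuning, data reweighting and meta learning lead to the problem
$$\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)\in\arg\min_{y\in\mathbb R^q}g(x,y).\tag{1}$$
The upper level (UL) function $f=\mathbb E F(\cdot,\cdot;\xi)$ and the lower level (LL) function $g=\mathbb E G(\cdot,\cdot;\zeta)$ are accessed through samples. The aim is a point with $\mathbb E\|\nabla\Phi\|^2\le\epsilon$. All rates below use this convention.

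Most algorithms assume that $g(x,\cdot)$ is $\mu$-strongly convex. Early methods approximate the inverse LL Hessian by a Neumann series [2], [3]. AmIGO [4] and the SSGD algorithm of Huo, Liu and Su [1] instead run warm-started SGD on the adjoint linear system, and need $\mathcal O(\kappa^9\epsilon^{-2})$ calls. Variance reduction gives $\widetilde{\mathcal O}(\mathrm{poly}(\kappa)\epsilon^{-3/2})$ [5], [6]. Recent lower bounds show that high powers of $\kappa$ are unavoidable in the worst case, in several oracle models [7], [8].

For a general convex LL, finding a small hypergradient is intractable [9]. Positive results replace strong convexity by another growth condition, such as the Polyak–Łojasiewicz (PL) inequality [9], [10] or uniform convexity [11]. Their bounds diverge as the growth modulus tends to zero. Other work treats a convex LL but measures a KKT residual instead of the hypergradient [12], [13].

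In the analysis of [1], the modulus $\mu$ has three roles. It bounds the adjoint vector by $M/\mu$, it bounds the Lipschitz constant of $y^*$ by $L/\mu$, and it makes the inner iterations contract. The first two are estimates of how sensitive the problem is, and a problem can be insensitive even when its Hessian is singular. We ask how much dependence on $\kappa$ remains when the two sensitivities are controlled directly. Our contributions are as follows.

1. For calm problems with sensitivity exponent $\alpha<1$ (Assumptions 1–5), we show that $\Phi$ is differentiable and that small residuals give an accurate hypergradient. No growth condition is used.
2. We give an algorithm with the complexity stated in the abstract. Its main component tracks any smooth convex stochastic problem along a path, at a leading cost proportional to the length of the path.
3. We prove a matching lower bound for every $\alpha\in[0,1]$ and $\mu\in[0,1]$.
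4. We show that neither calmness nor the restriction $\alpha<1$ can be omitted from a bound that is independent of $\kappa$.

**Table I.** Complexity of reaching an $\epsilon$-stationary point. Our rows require Assumptions 1–4, including calmness, with fixed constants. The other rows do not require calmness.

| Method | LL condition | Complexity | At $\mu=0$ |
|---|---|---|---|
| SSGD [1], AmIGO [4] | strongly convex | $\mathcal O(\kappa^9\epsilon^{-2})$ | no bound |
| VRBO [5], SUSTAIN [6] | strongly convex | $\widetilde{\mathcal O}(\mathrm{poly}(\kappa)\epsilon^{-3/2})$ | no bound |
| F²BSA [9], gradients only | PL penalty | $\widetilde{\mathcal O}(\kappa^{12}\epsilon^{-3})$ | no bound |
| This paper | $\alpha=0$ | $\widetilde\Theta(\min\{\kappa^2,\epsilon^{-1}\}\epsilon^{-3/2})$ | $\widetilde\Theta(\epsilon^{-5/2})$ |
| This paper | jointly convex | $\widetilde\Theta(\min\{\kappa^3,\epsilon^{-3}\}\epsilon^{-3/2})$ | $\widetilde\Theta(\epsilon^{-9/2})$ |
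| This paper | no further condition | $\widetilde\Theta(\kappa^4\epsilon^{-3/2})$ | infinite |

Section II gives the setting and analyzes the hypergradient estimate. Section III describes the algorithm, Section IV states the complexity results, and Section V concludes. The proofs are in the appendices.

**Notations.** Norms are Euclidean or operator norms. We write $H=\nabla_y^2g$ and $J=\nabla_x\nabla_yg\in\mathbb R^{p\times q}$. Since smoothness constants are fixed, we put $\kappa=1/\mu\in[1,\infty]$. The letter $C$ denotes constants that may depend on $L,M,\rho,\sigma,D,\Delta,A,B,\alpha$ below, but not on $\mu,\epsilon,p,q$. A tilde also hides logarithmic factors.

## II. Analysis

### A. Preliminaries

Let $y^*(x)$ be the LL minimizer of least norm, and let $\mathcal Z=\{(x,y):\|y\|\le3D\}$.

**Assumption 1.** Each $G(x,\cdot;\zeta)$ is convex and $L$-smooth, and $g(x,\cdot)$ is $\mu$-strongly convex for some $\mu\in[0,1]$. The case $\mu=0$ is allowed. For all $x$, the point $y^*(x)$ exists and $\|y^*(x)\|\le D$. Also $\Phi(0)-\inf\Phi\le\Delta$.

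**Assumption 2.** The functions $g$ and $G(\cdot,\cdot;\zeta)$ are twice continuously differentiable. On $\mathcal Z$, for every sample, $F$ is $M$-Lipschitz, $\nabla F$ and $\nabla G$ are $L$-Lipschitz, and $\nabla_x\nabla_yG$ and $\nabla_y^2G$ are $\rho$-Lipschitz.

**Assumption 3.** The sample derivatives are unbiased, and $\mathbb E\|\nabla G-\nabla g\|^2\le\sigma^2$ on $\mathcal Z$.

Assumptions 2 and 3 are local versions of the smoothness and noise conditions in [1].

**Definition 1.** A random point $\bar x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$.

**Definition 2.** An oracle call specifies $(x,y)$ and an index into an i.i.d. sequence of samples $\omega=(\xi,\zeta)$. It returns $F,\nabla F,G,\nabla G,\nabla^2G$ at that point for that sample. Indices may be repeated.

Our algorithm needs only gradients, Hessian-vector products and Jacobian-vector products. It evaluates each sample at no more than two points.

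### B. Two Stability Conditions

For $\tau>0$ and $c\in\mathbb R^q$, define the ridge solution
$$y_{\tau,c}(x)=\arg\min_y\Big\{g(x,y)+\frac\tau2\|y-c\|^2\Big\}.$$
It is characterized by $\nabla_yg(x,y)=\tau(c-y)$, and its Jacobian is $-(H+\tau I)^{-1}J^\top$. Convexity gives $\langle c-y,y-y^*\rangle\ge0$, so it lies in the ball with diameter $[c,y^*]$. Hence
$$\|y_{\tau,c}(x)\|\le\|c\|+D,\qquad\|y_{\tau,c}(x)-c\|\le\|c\|+D.\tag{2}$$

**Assumption 4 (calmness).** On $\mathcal Z$, we have $|f(x,y)-\Phi(x)|\le B\|\nabla_yg(x,y)\|$.

**Assumption 5 (sensitivity exponent).** For some $\alpha\in[0,1]$, the map $y_{\tau,c}$ is $A\tau^{-\alpha}$-Lipschitz whenever $0<\tau\le1$ and $\|c\|\le2D$.

Assumption 4 is a two-sided relative of partial calmness [14] and of source conditions in inverse problems [15]. It permits multiple LL solutions, but $f$ must agree on those in $\mathcal Z$. When $\mu>0$, letting $y\to y^*$ shows that it bounds the adjoint $H^{-1}\nabla_yf$ by $B$. In that case it always holds with $B=M/\mu$. Treating $B$ as independent of $\mu$ is therefore a real restriction.

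Assumption 5 always holds with $\alpha=1$ and $A=L$. If $g$ is jointly convex in $(x,y)$, it holds with $\alpha=1/2$ and $A=\sqrt L$. Indeed, a Schur complement gives $J(H+\tau I)^{-1}J^\top\preceq\nabla_x^2g\preceq LI$, so $\|(H+\tau I)^{-1}J^\top\|^2\le L/\tau$.

*Example (weighting data sources).* Consider least squares with bounded data and a possibly singular feature second moment $\Sigma$. Source $i$ has regression vector $w_i$, and the validation data have regression vector $w_0$, all of norm at most $D$. Give the sources softmax weights $\pi_i(x)$ and put $\bar w=\sum_i\pi_i(x)w_i$. Then
$$\nabla_yg=\Sigma(y-\bar w),\qquad f-\Phi=\tfrac12\langle\nabla_yg,\ y+\bar w-2w_0\rangle,\qquad y_{\tau,c}=(\Sigma+\tau I)^{-1}(\Sigma\bar w+\tau c).$$
Assumptions 4 and 5 hold with $B=3D$, $A=D$ and $\alpha=0$, whatever the spectrum of $\Sigma$.

### C. Analysis of the Hypergradient Estimate

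Suppose $(\alpha,\mu)\ne(1,0)$. For a gradient scale $\gamma\in(0,1)$, define
$$\nu=\max\{\mu,\gamma^{1/(1-\alpha)}\},\qquad\eta=\gamma\nu^\alpha,\qquad\lambda=\eta\nu,\qquad s=\eta\nu^\alpha,\tag{3}$$
where $\nu=\mu$ if $\alpha=1$. Here $\nu$ is an effective modulus, $\eta$ and $\lambda$ are ridge weights, and $s$ is the UL step length. They satisfy
$$\gamma\le\nu^{1-\alpha},\qquad s\le\eta\le\min\{\gamma,\nu\},\qquad\mu+\eta\ge\nu,\qquad\gamma s=\eta^2.\tag{4}$$

Call $(y,v)$ *admissible at $x$* if
$$\|\nabla_yg(x,y)+\lambda y\|\le\lambda D,\qquad\|(H(x,y)+\eta I)v-\nabla_yf(x,y)\|\le\eta.\tag{5}$$
Admissible pairs exist, since both residuals can be made zero. As in [1], the associated estimate is $h=\nabla_xf(x,y)-J(x,y)v$.

**Proposition 1.** Suppose Assumptions 1–5 hold and $(\alpha,\mu)\neq(1,0)$. Then $\Phi$ is differentiable. There are constants $C_1,\gamma_0>0$, independent of $\mu,p,q$, such that for $\gamma\le\gamma_0$ every admissible pair satisfies
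$$\|v\|\le C_1,\qquad\|h-\nabla\Phi(x)\|\le C_1\gamma,\tag{6}$$
$$|\Phi(x')-\Phi(x)-\langle h,x'-x\rangle|\le C_1\gamma s\qquad\text{whenever }\|x'-x\|\le s.\tag{7}$$

An admissible $y$ can be at distance of order $D$ from $y^*(x)$. For small $\mu$, the proof therefore compares function values instead of iterates.

## III. Algorithm

The vectors $y$, $v$ and $h$ are computed by minimizing the expectations of
$$\begin{aligned}
\varphi_1(x,y;\omega)&=G(x,y;\zeta)+\tfrac\lambda2\|y\|^2,\\
\varphi_2((x,y),v;\omega)&=\tfrac12v^\top(\nabla_y^2G+\eta I)v-v^\top\nabla_yF,\\
\varphi_3((x,y,v),h;\omega)&=\tfrac12\|h-\nabla_xF+\nabla_x\nabla_yG\,v\|^2.
\end{aligned}$$
Each has the form $\varphi(z,w;\omega)$, with a moving parameter $z$, and is convex in $w$. Write $\bar\varphi=\mathbb E\varphi$. Below, $\ell$ is a smoothness bound, $R$ bounds the solutions, and $\beta$ is a failure probability. Their values are specified in Appendix A.

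Algorithm 1 makes the gradient of a fixed convex problem small. It is a form of recursive regularization [16]–[18], combined with median selection [19]. The input $V$ bounds the noise at a minimizer.

**Algorithm 1: $\mathrm{Solve}(\varphi,V,\delta)$**

1. If $\delta>\ell R$, return $0$. Otherwise set $c_1=0$, $\tau_j=2^{j-2}\delta/R$ and $V'=2V+6\ell R\delta$. Let $S$ be the first $j\ge1$ with $\tau_j\ge\ell$.
2. For $j=1,\dots,S$:
   - Set $e_j=\delta/(2S\tau_j)$ and $a_j=\min\{1/(6\ell),\ \tau_je_j^2/(144V')\}$.
   - From $c_j$, run $\lceil\ln(288S^2)/(a_j\tau_j)\rceil$ SGD steps of size $a_j$ on $\varphi+\frac{\tau_j}2\|\cdot-c_j\|^2$, with one fresh sample per step.
   - Make $\lceil8\ln(S/\beta)\rceil$ such runs. Let $\hat p_j$ be the output that is the center of the smallest ball containing more than half of the outputs.
   - Set $c_{j+1}=(c_j+\hat p_j)/2$.
3. Return $\hat p_S$.

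Algorithm 2 follows parameters $z^0,z^1,\dots$ whose steps have length at most $b\in(0,\infty]$. Between full solves, it only reproduces the residual of an earlier iterate. It uses control variates [20] arranged in a binary tree, as in [21].

**Algorithm 2: $\mathrm{Track}(\varphi,b,\delta)$ at time $k$**

1. Let $m$ be the largest power of two not exceeding $\max\{1,1/b\}$, and let $\delta'=\delta/(1+\log_2m)$.
2. If $m$ divides $k$, return $w^k=\mathrm{Solve}(\varphi(z^k,\cdot\,;\cdot),\ell^2,\delta')$.
3. Otherwise let $d$ be the largest power of two dividing $k$, and let $k'=k-d$. Return $w^k=\mathrm{Solve}(\tilde\varphi,(4R+2)\ell^2bd,\delta')$, where
$$\tilde\varphi(w;\omega)=\varphi(z^k,w;\omega)-\langle\nabla_w\varphi(z^{k'},w^{k'};\omega),w\rangle.$$

The bilevel method runs three trackers. If $\nu>\mu$, set $b_2=b_3=\infty$. If $\nu=\mu$, set $b_2=C_2\eta$ and $b_3=C_2\eta/\mu$, with the constant $C_2$ from Appendix A.

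**Algorithm 3: Tracked SGD for problem (1)**

1. Set $x^0=0$ and $K=\lceil\Delta/\eta^2\rceil+1$.
2. For $k=0,\dots,K-1$:
   - Obtain $y^k$ from $\mathrm{Track}(\varphi_1,s,\lambda D)$ at the parameter $x^k$.
   - Obtain $v^k$ from $\mathrm{Track}(\varphi_2,b_2,\eta)$ at $(x^k,y^k)$.
   - Obtain $h^k$ from $\mathrm{Track}(\varphi_3,b_3,\gamma)$ at $(x^k,y^k,v^k)$.
   - If $\|h^k\|\le(C_1+2)\gamma$, return $x^k$. Otherwise set $x^{k+1}=x^k-sh^k/\|h^k\|$.
3. Return $x^K$.

## IV. Theoretical Results

Define the effective condition number
$$\kappa_\epsilon=\min\{\kappa,\ \epsilon^{-1/(2-2\alpha)}\},$$
with $\kappa_\epsilon=\kappa$ when $\alpha=1$. "Sufficiently small $\epsilon$" always refers to a threshold independent of $\mu,p,q$.

**Theorem 1.** Suppose Assumptions 1–5 hold and $(\alpha,\mu)\ne(1,0)$. For sufficiently small $\epsilon$, Algorithm 3 with $\gamma=\sqrt{\epsilon/2}/(2C_1+3)$ returns an $\epsilon$-stationary point after
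$$\widetilde{\mathcal O}\big(\kappa_\epsilon^{2+2\alpha}\epsilon^{-3/2}\big)$$
oracle calls. In particular, for $\alpha<1$ it can be run with $\mu=0$, at cost $\widetilde{\mathcal O}(\epsilon^{-1/2-2/(1-\alpha)})$.

**Remark 1.** The focus of [1] is on methods without momentum or variance reduction. Setting $m=1$ in all three trackers removes the control variates, and each sample is then used once. The same proof gives $\widetilde{\mathcal O}(K\lambda^{-2})=\widetilde{\mathcal O}(\kappa_\epsilon^{2+4\alpha}\epsilon^{-2})$ calls. This bound also saturates for $\alpha<1$. We do not claim that it is optimal among such methods.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let $L,M,\rho,\sigma,D,\Delta,A,B\ge C_0$, let $\alpha,\mu\in[0,1]$, and let $\epsilon$ be sufficiently small. Suppose a randomized algorithm makes at most $N$ calls and returns an $\epsilon$-stationary point on every problem satisfying Assumptions 1–5, in all dimensions. Then
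$$N\ge c_\alpha\,\kappa_\epsilon^{2+2\alpha}\epsilon^{-3/2},$$
where $c_\alpha>0$ depends only on $\alpha$. If $(\alpha,\mu)=(1,0)$, no finite $N$ suffices. These conclusions remain true if $F$ is deterministic and every LL sample is $\mu$-strongly convex. For $\alpha\le1/2$, the function $g$ may also be required to be jointly convex.

Combining the theorems with Section II-B gives the rates in Table I.

**Corollary 1.** Fix sufficiently large constants in Assumptions 1–4. For $\mu>0$, the optimal dimension-free complexity is $\widetilde\Theta(\kappa^4\epsilon^{-3/2})$. For $\mu=0$, it is

- $\widetilde\Theta(\epsilon^{-5/2})$ under Assumption 5 with $\alpha=0$ and a fixed $A\ge C_0$;
- $\widetilde\Theta(\epsilon^{-9/2})$ if $g$ is jointly convex;
- infinite if no further condition is imposed.

Finally, calmness cannot be dropped. Nor can it be replaced by a bound on the adjoint at the exact solution.

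**Proposition 2.** For each $\mu\in(0,1]$ there are two problems with $p=q=1$ that satisfy Assumptions 1–3 and 5, with $\alpha=0$ and absolute constants, and that have $\nabla_yf(x,y^*(x))\equiv0$. For $\epsilon<1/6$, an algorithm that returns an $\epsilon$-stationary point on both needs more than $\kappa^2/16$ calls.

## V. Conclusion

For calm stochastic bilevel problems, we have determined the joint dependence of the complexity on the accuracy and the condition number, up to logarithms. When $\alpha<1$, LL curvature below $\epsilon^{1/(2-2\alpha)}$ does not affect the worst-case cost, and strong convexity is unnecessary. These results do not improve the worst case over all strongly convex problems, where $B$ can be of order $\kappa$. The sharp dependence on the other constants remains open, as does a single-loop method with the same rate.

## Appendix A. Proof of Theorem 1

### A. Proof of Proposition 1

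The first inequality in (5) says that $y=y_{\lambda,c}(x)$ for some $\|c\|\le D$. Put $r=\nabla_yg(x,y)$. By (2), $\|y\|\le2D$ and $\|r\|\le2\lambda D$. We take $\gamma_0\le\min\{D,1/2\}$.

*The adjoint is bounded.* Let $\bar v=(H+\eta I)^{-1}\nabla_yf$, and choose a unit vector $e$ with $\langle\bar v,e\rangle=\|\bar v\|$. Put $d=\lambda(H+\eta I)^{-1}e$. By (4),
$$\|d\|\le\lambda/\nu=\eta\le D,\qquad\|d\|^2\le\lambda,\qquad\|Hd\|\le\lambda.$$
Thus $(x,y+d)\in\mathcal Z$ and $\|\nabla_yg(x,y+d)\|\le(2D+1+\rho/2)\lambda$. Applying Assumption 4 at $y$ and at $y+d$ gives
$$\lambda\|\bar v\|=\langle\nabla_yf,d\rangle\le f(x,y+d)-f(x,y)+\tfrac L2\lambda\le C\lambda.$$
Since $\|v-\bar v\|\le1$ by (5), we obtain $\|v\|\le C$.

Keep $v$ fixed and define $\mathcal L=f-\langle v,\nabla_yg\rangle$. On $\mathcal Z$, its gradient is $C$-Lipschitz and $|\mathcal L-\Phi|\le C\|\nabla_yg\|$. Moreover,
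$$\nabla_x\mathcal L(x,y)=h,\qquad\|\nabla_y\mathcal L(x,y)\|\le\eta(1+\|v\|)\le C\eta.\tag{8}$$

*Case 1: $\nu=\mu>0$.* The map $y^*$ is continuously differentiable. For any $x'$, we have $y^*(x')=y_{\mu,c'}(x')$ with $c'=y^*(x')$. Assumption 5 and $\|H^{-1}(H+\mu I)\|\le2$ therefore give $\|\nabla y^*(x')\|\le2A\mu^{-\alpha}$. For $\|x'-x\|\le s$, it follows that
$$\|y-y^*(x)\|\le\|r\|/\mu\le2D\eta,\qquad\|y^*(x')-y^*(x)\|\le2A\eta.\tag{9}$$
By (8), $\|\nabla\mathcal L(x',y^*(x'))-(h,0)\|\le C\eta$. Differentiating $\Phi(x')=\mathcal L(x',y^*(x'))$ yields
$$\|\nabla\Phi(x')-h\|\le C\mu^{-\alpha}\eta=C\gamma.$$
This gives (6), and integration gives (7).

*Case 2: $\nu>\mu$.* Now $\alpha<1$, $\gamma=\nu^{1-\alpha}$, $\eta=\nu$, $\lambda=\nu^2$ and $s=\nu^{1+\alpha}$. Set $c'=y+(\lambda/\nu)(c-y)$. Then $\|c'\|\le2D$ and $y=y_{\nu,c'}(x)$.

For $\|x'-x\|\le s$, let $y'=y_{\nu,c'}(x')$. By (2), $(x',y')\in\mathcal Z$. By Assumption 5,
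$$\|y'-y\|\le A\nu,\qquad\|\nabla_yg(x',y')\|=\|r-\nu(y'-y)\|\le C\nu^2.$$
So $\mathcal L$ is within $C\nu^2$ of $\Phi$ at both $(x,y)$ and $(x',y')$. Taylor's formula for $\mathcal L$, together with (8), gives
$$|\Phi(x')-\Phi(x)-\langle h,x'-x\rangle|\le C\nu^2=C\gamma s.\tag{10}$$
This is (7).

We obtain (6) by Campanato's comparison across scales. Assumption 1 also holds with $\mu=0$, so (10) applies at each scale $\nu_j=2^{-j}\nu$. Choose an admissible pair at each scale, with estimate $h_j$ and $h_0=h$. Subtracting consecutive instances of (10) on the ball of radius $\nu_{j+1}^{1+\alpha}$ gives
$$\|h_j-h_{j+1}\|\le C\nu_j^{1-\alpha}.$$
Hence $h_j$ converges to some $h_\infty$, with $\|h_j-h_\infty\|\le C\nu_j^{1-\alpha}$. If $\nu_{j+1}^{1+\alpha}<\|x'-x\|\le\nu_j^{1+\alpha}$, then
$$|\Phi(x')-\Phi(x)-\langle h_\infty,x'-x\rangle|\le C\nu_j^2\le C\|x'-x\|^{2/(1+\alpha)}.$$
The last exponent exceeds one. Thus $\nabla\Phi(x)=h_\infty$ and $\|h-\nabla\Phi(x)\|\le C\gamma$. ∎

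### B. Proof of Supporting Lemmas

If every sample function is convex and $\ell$-smooth, cocoercivity gives
$$\mathbb E\|\nabla\varphi(w;\omega)-\nabla\varphi(w';\omega)\|^2\le\ell\langle\nabla\bar\varphi(w)-\nabla\bar\varphi(w'),w-w'\rangle.\tag{11}$$

**Lemma 1.** Let every $\varphi(\cdot;\omega)$ be convex and $\ell$-smooth. Suppose $\bar\varphi$ has a minimizer $w_*$ with $\|w_*\|\le R$ and $\mathbb E\|\nabla\varphi(w_*;\omega)\|^2\le V$. With probability at least $1-\beta$, Algorithm 1 returns $w$ with $\|\nabla\bar\varphi(w)\|\le\delta$. It uses a predetermined number $\widetilde{\mathcal O}(\ell R/\delta+V/\delta^2)$ of samples.

*Proof.* The case $\delta>\ell R$ is immediate. Otherwise $\tau_j\le2\ell$ for all $j\le S$. Let $P_\tau(c)$ minimize $\bar\varphi+\frac\tau2\|\cdot-c\|^2$, and put $p_j=P_{\tau_j}(c_j)$. Call phase $j$ successful if $\|\hat p_j-p_j\|\le e_j$.

The optimality condition shows that $p_j=P_{2\tau_j}((c_j+p_j)/2)$. Both $P_\tau$ and $I-P_\tau$ are nonexpansive. A successful phase therefore gives
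$$\|p_{j+1}-p_j\|\le e_j/2,\qquad\|\nabla\bar\varphi(p_{j+1})-\nabla\bar\varphi(p_j)\|\le\tau_je_j=\delta/(2S).$$
Initially $\|p_1\|\le R$ and $\|\nabla\bar\varphi(p_1)\|\le\delta/2$. So, if the earlier phases succeeded,
$$\|p_j\|\le2R,\qquad\|\nabla\bar\varphi(p_j)\|\le\frac\delta2+\frac{(j-1)\delta}{2S}.\tag{12}$$
Since $\ell e_S\le\delta/(2S)$, success of all phases implies $\|\nabla\bar\varphi(\hat p_S)\|\le\delta$.

Now condition on success before phase $j$. By (11) and (12),
$$\mathbb E\|\nabla\varphi(p_j;\omega)\|^2\le2V+2\ell\langle\nabla\bar\varphi(p_j),p_j-w_*\rangle\le V'.$$
The regularized sample gradient at $p_j$ is the centered version of $\nabla\varphi(p_j;\omega)$, so its second moment is also at most $V'$. Apply (11) to the regularized samples, which are $3\ell$-smooth. As $a_j\le1/(6\ell)$, an SGD step from $w$ satisfies
$$\mathbb E\|w^+-p_j\|^2\le(1-a_j\tau_j)\|w-p_j\|^2+2a_j^2V'.$$
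The initial distance is at most $\delta/\tau_j=2Se_j$. Each run thus ends with mean squared error at most $e_j^2/36$, and is within $e_j/3$ of $p_j$ with probability at least $3/4$.

By Hoeffding's inequality, more than half of the runs are this close, except with probability $\beta/S$. In that event the selected ball has radius at most $2e_j/3$ and contains one of these runs, so the phase succeeds. The sample count follows from
$$1/(a_j\tau_j)\le12\ell R/\delta+576S^2V'/\delta^2.\qquad∎$$

**Lemma 2.** Let $\delta\le1$. Suppose that for all parameters $z$ in a set $Z$:

1. every $\varphi(z,\cdot;\omega)$ is convex and $\ell$-smooth;
2. for $\|r\|\le\delta$, the equation $\nabla_w\bar\varphi(z,w)=r$ has a unique solution, of norm at most $R$;
3. for $\|w\|\le R$, the vector $\nabla_w\varphi(z,w;\omega)$ is $\ell$-Lipschitz in $z\in Z$ and has variance at most $\ell^2$.

Let $z^0,\dots,z^{K-1}\in Z$ be chosen adaptively, with steps of length at most $b$. Given success of the earlier calls, each call of Solve in Algorithm 2 succeeds with probability at least $1-\beta$, and then $\|\nabla_w\bar\varphi(z^k,w^k)\|\le\delta$. For fixed $\ell$ and $R$, the total cost is
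$$\widetilde{\mathcal O}\Big(\frac{1+K\min\{b,1\}}{\delta^2}+\frac K\delta\Big).\tag{13}$$

*Proof.* Write $r^k=\nabla_w\bar\varphi(z^k,w^k)$. Success in step 2 means $\|r^k\|\le\delta'$. Success in step 3 means $\|r^k-r^{k'}\|\le\delta'$. Iterating $k\mapsto k'$ reaches a multiple of $m$ within $\log_2m$ steps. Hence $\|r^k\|\le\delta$ and $\|w^k\|\le R$ as long as all calls succeed.

Lemma 1 clearly applies in step 2. In step 3, the minimizer $w_*$ solves $\nabla_w\bar\varphi(z^k,w_*)=r^{k'}$, so $\|w_*\|\le R$. This equation and (11) give
$$\begin{aligned}
\mathbb E\|\nabla_w\varphi(z^k,w_*;\omega)-\nabla_w\varphi(z^k,w^{k'};\omega)\|^2
&\le\ell\big\langle\nabla_w\bar\varphi(z^{k'},w^{k'})-\nabla_w\bar\varphi(z^k,w^{k'}),\,w_*-w^{k'}\big\rangle\\
&\le2R\ell^2bd.
\end{aligned}$$
Replacing $z^k$ by $z^{k'}$ changes the sample gradient at $w^{k'}$ by at most $\ell bd$. Since $bd\le1$, we get
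$$\mathbb E\|\nabla\tilde\varphi(w_*;\omega)\|^2\le(4R+2)\ell^2bd.$$
So Lemma 1 applies here too.

Step 2 is used at most $1+2K\min\{b,1\}$ times. Each of the $\log_2m$ values of $d$ occurs at most $K/d$ times, at cost $\widetilde{\mathcal O}(1/\delta+bd/\delta^2)$ each time. Summing proves (13). ∎

### C. Proof of Theorem 1

*The trackers apply.* Take $Z=\mathbb R^p$ for $\varphi_1$. For $\varphi_2$, take the pairs satisfying the first inequality in (5). For $\varphi_3$, take the triples satisfying both. Condition 2 of Lemma 2 holds with a constant $R$, by (2) for $\varphi_1$ and by $\|v\|\le C_1$ for $\varphi_2$ and $\varphi_3$. Conditions 1 and 3 hold with a constant $\ell$, by Assumptions 1–3.

The step bounds $b_2,b_3$ need checking only when $\nu=\mu$. As long as the calls succeed, (9) gives $\|y^{k+1}-y^k\|\le(4D+2A)\eta$. Subtracting the adjoint residuals at consecutive times gives
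$$\|(H(x^{k+1},y^{k+1})+\eta I)(v^{k+1}-v^k)\|\le C\eta.$$
Hence $\|v^{k+1}-v^k\|\le C\eta/\mu$, and the step bounds hold for a large enough constant $C_2$. By induction, all calls succeed with probability at least $1-3K\beta$.

*Stationarity.* On this event, each $(y^k,v^k)$ is admissible, and $h^k$ is within $\gamma$ of its estimate $h$. By (7), every UL step satisfies
$$\Phi(x^{k+1})-\Phi(x^k)\le-s(\|h^k\|-\gamma)+C_1\gamma s\le-\gamma s=-\eta^2.$$
Since $K\eta^2>\Delta$, the algorithm returns inside the loop. By (6), its output has $\|\nabla\Phi\|\le(2C_1+3)\gamma=\sqrt{\epsilon/2}$.

Proposition 1 also gives $\|\nabla\Phi\|\le C_3:=M+(L+1)C_1$ everywhere. Choosing $\beta=\epsilon/(6KC_3^2)$ therefore yields $\mathbb E\|\nabla\Phi\|^2\le\epsilon$.

*Cost.* We have $K=\mathcal O(\eta^{-2})$ and $Ks=\mathcal O(\gamma^{-1})$. By (13), the first tracker costs
$$\widetilde{\mathcal O}(\gamma^{-1}\lambda^{-2}+\eta^{-3}\nu^{-1}).$$
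The other two have tolerance at least $\eta$ and satisfy $\min\{b,1\}\le C\eta/\nu$. Each thus costs $\widetilde{\mathcal O}(\eta^{-3}\nu^{-1})$. Finally,
$$\eta^{-3}\nu^{-1}=\nu^{1-\alpha}\gamma^{-1}\lambda^{-2}\le\gamma^{-1}\lambda^{-2}=\gamma^{-3}\nu^{-2-2\alpha}.$$
Since $\gamma=\Theta(\sqrt\epsilon)$ and $1/\nu=\Theta(\kappa_\epsilon)$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2 and Proposition 2

In this appendix, $C$ is an absolute constant. Fix a sufficiently small $\gamma>0$ and any $\nu\in(0,1]$ with $\Gamma:=\nu^{1-\alpha}\ge\gamma$. Define $\eta,\lambda,s$ from $\gamma,\nu$ as in (3). Then
$$s\le\eta\le\min\{\gamma,\nu\},\qquad\lambda\le\Gamma,\qquad\gamma\nu^2=\Gamma^2s.\tag{14}$$

### A. The Hard Instance

Let $T=\lfloor1/\gamma\rfloor$. The variables are $x=(x_1,\dots,x_T)$ and $y=(y_1,y_2)$, with every block in $\mathbb R^d$. The instance depends on hidden unit vectors $u_1,\dots,u_T\in\{\pm d^{-1/2}\}^d$.

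To reach stationarity, each $x_i$ must enter a cone around $u_i$. Outside that cone, the only information about $u_i$ is a bias of order $\lambda$ in the LL noise. This bias becomes visible only after the previous cone has been found. The block $y_1$ magnifies the current $x_i$, and $y_2$ carries the bias. Together they turn the small bias into a hypergradient of order $\gamma$.

Sequential gating follows the approach of [22]. The cone is related to a construction in [23], and magnification through the LL also appears in [7].

Fix a smooth nonincreasing $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and vanishes exactly on $[1,\infty)$. Define
$$\Pi(w)=\psi(\|w\|)w,\qquad\Pi_b(w)=b\,\Pi(w/b),\qquad\theta=\frac1{8\sup\|\nabla\Pi\|}\le\frac18.$$
The *cones and gates* are given by
$$\phi_i(w)=\langle u_i,w\rangle-\tfrac12\|w\|,\qquad\chi_i(x)=\psi(\|x_i\|)\,\psi\Big(\sum_{l<i}\psi(\phi_l(x_l))\Big).$$

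For the *LL potential*, let $P''(t)=1-\psi(2t)$ with $P(0)=P'(0)=0$, and put
$$W(w)=C_WP(\|w\|),\qquad U(w)=\tfrac\nu2\|w\|^2+W(w).$$
The function $W$ is convex, vanishes for $\|w\|\le1/4$, and has bounded second and third derivatives. At radius $t$, its Hessian eigenvalues are $C_WP''(t)$ and $C_WP'(t)/t$. Both are nondecreasing in $t$, and the second is at most the first. We can therefore choose the absolute constant $C_W$ so that
$$\nabla^2W\succeq(\sup\|\nabla^2\Pi\|)I,\qquad\|\nabla W\|\ge1+\sup\|\nabla\Pi\|\qquad\text{for }\|w\|\ge1/2.\tag{15}$$
Since $P'\ge0$ and $P'''$ is bounded, $(P'')^2\le CP'$. Consequently,
$$\|\nabla^2U\|^2\le C(\nu^2+\|\nabla U\|).\tag{16}$$

For the *UL potential*, let $|w|_b=\|w\|$ if $\|w\|\ge b$, and $|w|_b=(\|w\|^2+b^2)/(2b)$ otherwise. With $t_+=\max\{t,0\}$, put
$$Q(t)=t_+^2\psi(t/2),\qquad\Psi_{i,b}(w)=|w|_b-\frac{16\,Q(\phi_i(w))}{|w|_b},\qquad E_i=\gamma(\Psi_{i,s}-\Psi_{i,\gamma}).$$

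A sample $\zeta=(\zeta_1,\dots,\zeta_T)$ has independent entries in $\{\pm d^{-1/2}\}$, with $\mathbb E\zeta_i=\theta\lambda u_i$. The instance is
$$G=U(y_1)+U(y_2)-\sum_i\chi_i(x)\big[\Gamma\langle x_i,\Pi(y_1)\rangle+\langle\zeta_i,\Pi(y_2)\rangle\big],\tag{17}$$
$$F=f=\gamma\sum_i\Psi_{i,\gamma}(x_i)+\sum_i\chi_i(x)E_i\big(\nabla U(y_1)/\Gamma\big)-\langle\Pi_\eta(y_1),\Pi_\eta(y_2)\rangle.\tag{18}$$

### B. Proof of Supporting Lemmas

**Lemma 3.** The derivatives of $\chi_i$ up to order three are bounded by $C$. At each $x$, at most one $\chi_i$ is nonzero, and all derivatives of the others vanish.

*Proof.* Let $c_l=\psi\circ\phi_l$. Since $\phi_l(w)\le\|w\|/2$, this function equals $1$ on the unit ball. So its derivatives up to order three are bounded. It is nonnegative, and hence $\|\nabla c_l\|^2\le Cc_l$. The sum $S_i=\sum_{l<i}c_l(x_l)$ therefore has bounded gradient on $\{S_i\le1\}$. Its second and third derivatives are block diagonal, and thus bounded. The chain rule gives the first claim.

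If $\chi_i(x)>0$, then $\|x_i\|<1$ and $c_i(x_i)=1$, so $\chi_l(x)=0$ for all $l>i$. Finally, all derivatives of $\psi$ vanish wherever $\psi$ does. ∎

**Lemma 4.** Let $0<b\le1$.

1. $\Psi_{i,b}\ge-16$ and $\|\nabla\Psi_{i,b}\|\le C$. The local Lipschitz constant of $\nabla\Psi_{i,b}$ at $w$ is at most $C/\max\{\|w\|,b\}$.
2. If $\phi_i(w)\le1$ and $t\ge0$, then
$$\|\nabla\Psi_{i,b}(w)-tu_i\|\ge\tfrac12\max\{t,a\},\qquad a:=\min\{\|w\|/b,1\}.$$

*Proof.* We have
$$\max\{\|w\|,b/2\}\le|w|_b\le\max\{\|w\|,b\},\qquad Q(\phi_i)\le\min\{\|w\|,\|w\|^2\}.$$
Also $|Q'(\phi_i)|\le C\|w\|$, the function $Q'$ is Lipschitz, and $\|\nabla^2\phi_i\|\le1/\|w\|$ for $w\neq0$. The gradient of $|\cdot|_b$ has norm $a$ and local Lipschitz constant at most $1/|w|_b$. Part 1 follows from the quotient rule. The gradient extends continuously to the origin with value $0$, which also proves part 2 at $w=0$.

For $w\ne0$, put $\hat w=w/\|w\|$ and $\varrho=\phi_i(w)_+/|w|_b\in[0,1/2]$. When $\phi_i(w)\le1$,
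$$\nabla\Psi_{i,b}(w)-tu_i=a_1\hat w-a_2u_i,\qquad a_1=a+16\varrho(1+\varrho a),\qquad a_2=t+32\varrho.$$
If $\langle\hat w,u_i\rangle\le3/4$, the squared norm is at least $(a_1^2+a_2^2)/4$, which suffices. Otherwise $\phi_i(w)\ge\|w\|/4$, so $\varrho\ge a/4$. The norm is then at least
$$a_2-a_1\ge t-a+8\varrho\ge t+a.\qquad∎$$

Note that $E_i$ vanishes for $\|w\|\ge\gamma$. By Lemma 4, $\|\nabla E_i\|\le C\gamma$ and $|E_i|\le C\gamma^2$.

**Lemma 5.** The instance satisfies Assumptions 1–5 globally, with absolute constants and with $\nu$-strongly convex samples. Moreover,
$$\Phi(x)=\sum_i\big[\gamma\Psi_{i,\gamma}(x_i)+\chi_iR_i(\chi_ix_i)\big],\qquad R_i(w):=E_i(w)-\theta\gamma\langle\Pi_s(w),u_i\rangle.\tag{19}$$
For $\alpha\le1/2$, adding $C\|x\|^2$ to $G$ makes $g$ jointly convex and preserves these properties.

*Proof.* *Regularity of $G$.* By Lemma 3, the sum in (17) has bounded derivatives up to order three. This gives the smoothness and variance bounds. The map $\Pi$ is linear on the ball of radius $1/2$. Outside that ball, its curvature is dominated by that of $W$, by (15). Thus every sample is $\nu$-strongly convex in $y$.

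*Regularity of $f$.* The first sum in (18) is $C$-smooth and has gradient norm at most $C\gamma\sqrt T\le C$. The last term is $C$-smooth and $C\eta$-Lipschitz. The function $E_i(\nabla U/\Gamma)$ has gradient norm at most $C\gamma/\Gamma\le C$. By Lemma 4, (14) and (16), its gradient has local Lipschitz constant at most
$$\frac{C\gamma(\nu^2+\|\nabla U\|)}{\Gamma^2\max\{\|\nabla U\|/\Gamma,\ s\}}+\frac{C\gamma}\Gamma\le C\Big(\frac{\gamma\nu^2}{\Gamma^2s}+\frac\gamma\Gamma\Big)\le C.$$
With Lemma 3, this shows that $f$ is $C$-Lipschitz and $C$-smooth.

*The LL solution.* Put $\bar x=\sum_i\chi_ix_i$ and $\bar u=\sum_i\chi_iu_i$. Both have norm at most one. The equations
$$\nabla U(y_1^*)=\Gamma\bar x,\qquad y_2^*=\theta\eta\bar u$$
define a point with $\|y_1^*\|<1/2$, by (15), and $\|y_2^*\|\le\eta/8$. This point is stationary for $g(x,\cdot)$, so it is the LL solution.

If $\|\bar x\|\le s$, then $y_1^*=\nu^{-\alpha}\bar x$. Otherwise $\|y_1^*\|>\eta$. In both cases $\Pi_\eta(y_1^*)=\nu^{-\alpha}\Pi_s(\bar x)$. Also $\Pi_\eta(y_2^*)=y_2^*$. Since at most one gate is nonzero, substitution gives (19). Lemma 4 and $\gamma T\le1$ then give $\Phi(0)-\inf\Phi\le C$.

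*Calmness.* Let $r=\nabla_yg(x,y)$. The last term of (18) differs from its value at $y^*$ by at most $C\eta\|r\|/\nu\le C\|r\|$. For the middle term there are two cases.

- If $\|y_1\|\le1/2$, then $\nabla_{y_1}g=\nabla U(y_1)-\Gamma\bar x$. The difference is at most $C\gamma\|r\|/\Gamma\le C\|r\|$.
- If $\|y_1\|>1/2$, then $\|r\|\ge1$ by (15), while the difference is at most $C\gamma^2$.

This proves Assumption 4.

*Sensitivity.* We have $\|J\|\le C(\Gamma+\lambda)\le C\Gamma$. Hence
$$\|(H+\tau I)^{-1}J^\top\|\le\frac{C\nu^{1-\alpha}}{\nu+\tau}\le C\tau^{-\alpha},$$
which is Assumption 5. If $\alpha\le1/2$, then $\|JH^{-1}J^\top\|\le C\nu^{1-2\alpha}\le C$. The Schur complement criterion gives the last claim. ∎

**Lemma 6.** If $\phi_i(x_i)<1$ for some $i$, then $\|\nabla\Phi(x)\|\ge\theta\gamma/4$.

*Proof.* Take the first such $i$, so that $\chi_i(x)=\psi(\|x_i\|)$. Differentiating (19) gives
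$$\nabla_{x_i}\Phi=\gamma\nabla\Psi_{i,\gamma}(x_i)+\chi_i^2\nabla R_i(\chi_ix_i)+\sum_l\big[R_l(\chi_lx_l)+\langle\nabla R_l(\chi_lx_l),\chi_lx_l\rangle\big]\nabla_{x_i}\chi_l.$$
Each $R_l$ is $C\gamma$-Lipschitz and supported in the ball of radius $\gamma$. By Lemma 3, the last sum has norm at most $C\gamma^2$.

If $\|x_i\|\le1/2$, then $\chi_i=1$. If $\|x_i\|>1/2$, the second term vanishes unless $\chi_i\le2\gamma$, and near $x_i$ we have $\Psi_{i,\gamma}=\Psi_{i,s}$ and $\Pi_s=0$. In both cases,
$$\Big\|\nabla_{x_i}\Phi-\gamma\big[\nabla\Psi_{i,s}(x_i)-\theta\nabla\Pi_s(x_i)^\top u_i\big]\Big\|\le C\gamma^2.$$

If $\|x_i\|\le s/2$, then $\nabla\Pi_s=I$, and Lemma 4 with $t=\theta$ bounds the norm of the bracket below by $\theta/2$. Otherwise Lemma 4 with $t=0$ gives the bound $1/4-1/8\ge\theta/2$. The claim follows for small $\gamma$. ∎

**Lemma 7.** Let $u_i$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $n=\lfloor(4\theta\lambda)^{-2}\rfloor$. If $w\in\mathbb R^d$ is a function of $n$ samples of $\zeta_i$, independent given $u_i$, then $\mathbb P(\phi_i(w)>0)\le e^{-d/32}$.

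*Proof.* Consider the reference law under which the samples are uniform and independent of $u_i$. Under it, Hoeffding's inequality bounds the probability by $e^{-d/8}$. The likelihood ratio of the true joint law has second moment $(1+\theta^2\lambda^2)^{nd}\le e^{d/16}$. The Cauchy–Schwarz inequality gives the result. ∎

### C. Proof of Theorem 2

Set $\gamma=8\sqrt\epsilon/\theta$, $N_0=Tn$ and $d=\lceil32\ln(4T(N_0+1))\rceil$. Draw the $u_i$ independently and uniformly. Consider an algorithm making $N_0$ calls, adding dummy calls if necessary. Regard its output $\hat x$ as query number $N_0+1$, with $y=0$.

Say that a query *hits $i$* if $\phi_i(x_i)>0$ or $\phi_i(y_1)>0$. Let $t_i$ be the first such query, with $t_i=\infty$ if there is none, and put $t_0=1$. The oracle has two properties.

- If a query does not hit $i$, its answer is unchanged when $\phi_i$ is replaced by zero in (17) and (18). This uses the fact that $\nabla U(y_1)$ is a positive multiple of $y_1$.
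- For $i\ge2$, an answer involves the component $\zeta_i$ only if $\chi_i(x)>0$, by Lemma 3. Such a query hits $i-1$.

Let $\mathcal E_i$ be the event $t_i\le\min\{N_0+1,\ t_{i-1}+n\}$. We claim that
$$\mathbb P(\mathcal E_i)\le2(N_0+1)e^{-d/32}.\tag{20}$$

Condition on the algorithm's randomness, and on the hidden vectors and sample components of all blocks other than $i$. Given $u_i$, the $i$th components of the samples are i.i.d. We may therefore generate them in the order in which answers first require them.

Consider a modified run that answers with $\phi_i$ replaced by zero. Stop it when it produces query number $\min\{N_0+1,t_{i-1}+n\}$, with $t_{i-1}$ measured in that run. By the second property, all its queries are functions of the first $n$ generated components. By Lemma 7 and a union bound, it hits $i$ with probability at most the right side of (20). By the first property, the two runs make the same queries up to and including the first hit of $i$. This proves (20).

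With probability at least $1/2$, none of the $\mathcal E_i$ occurs. Induction then gives $t_i>\min\{N_0+1,\ 1+in\}$ for every $i\ge1$. In particular $t_T>N_0+1$, so $\phi_T(\hat x_T)\le0$. Lemma 6 gives $\|\nabla\Phi(\hat x)\|^2\ge4\epsilon$ on this event. Hence some fixed choice of the hidden vectors has
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\ge2\epsilon.$$
Thus more than $N_0\ge C^{-1}\gamma^{-1}\lambda^{-2}=C^{-1}\gamma^{-3}\nu^{-2-2\alpha}$ calls are necessary.

If $(\alpha,\mu)\ne(1,0)$, choose $\nu$ as in (3). Lemma 5 places the instance in the required class, and $1/\nu$ is within a factor depending only on $\alpha$ of $\kappa_\epsilon$. If $(\alpha,\mu)=(1,0)$, every $\nu\in(0,1]$ is allowed, and $N_0\to\infty$ as $\nu\to0$. ∎

### D. Proof of Proposition 2

For $u\in\{\pm1\}$, let $\zeta\in\{\pm1\}$ have mean $\mu u$, and define
$$G=\tfrac\mu2y^2-\zeta y,\qquad F=f=\sqrt{1+(x-\sin(\pi y/2))^2}.$$
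Then $y^*=u$ and $\nabla_yf(x,y^*)=0$. The ridge solutions do not depend on $x$, and the stated assumptions hold. Since $\Phi(x)=\sqrt{1+(x-u)^2}$, we have $|\Phi'(x)|^2\ge1/2$ whenever $xu\le0$.

Suppose $N\le1/(16\mu^2)$. The calls reveal at most $N$ samples. Under either sign, their law is within total variation distance $\frac12\sqrt{(1+\mu^2)^N-1}<1/6$ of the uniform law. For at least one sign, the output therefore satisfies $\hat xu\le0$ with probability at least $1/3$. For that sign, $\mathbb E|\Phi'(\hat x)|^2\ge1/6$. ∎
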